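# Transaction Reduction for Branching Time: A Dichotomy for CTL\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transaction reduction (TR) shrinks the state space of a concurrent program by executing blocks of commuting actions atomically. It preserves invariants but not branching-time properties, and Laarman left its extension to CTL open.

We settle this problem formula by formula, for finite-state programs and for transactions whose post-phases are confluent, the condition known from branching-time partial-order reduction. Suppose that TR visits $N$ states. If a next-free CTL\* formula of nesting depth $d$ is invariant under divergence-preserving stuttering simulation equivalence, then it is decided exactly by a new reduced system with at most $N^d$ states. Every other formula is NP-hard or coNP-hard to check, even when the $N$ states are supplied with the program. It is decidable which case applies.

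Under the exponential time hypothesis, the exponent must grow linearly with $d$. Confluence cannot be dropped unless P = NP. On the hard side, one fixed CTL formula is PSPACE-complete even for deadlock-free programs without nested locks.

## 1 Introduction

Transaction reduction (TR) [16] cuts the execution of each thread into transactions and lets no other thread run inside a transaction. A transaction has three parts:

- a *pre-phase* of right movers, such as lock acquisitions, which can be postponed past the actions of other threads;
- one arbitrary *commit* action; and
- a *post-phase* of left movers, such as lock releases, which can be brought forward.

A model checker then stores only the states between transactions. Laarman [15] used stubborn sets to choose the movers per state, and reported reductions that often exceed those of partial-order reduction (POR). That work concerns invariants. POR also has a version for CTL [10], and [15, Sec. 4] lists a corresponding TR as an open problem.

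The main obstacle is the pre-phase. Consider the following program, where initially $x=0$:

$$\texttt{lock(m); x=1; unlock(m)}\quad\|\quad\texttt{lock(m); x=2; unlock(m)}$$

The formula $\mathsf E[(x{=}0\wedge \mathsf E[x{=}0\ \mathsf U\ x{=}2])\ \mathsf U\ x{=}1]$ says that the first thread can win the race while the second keeps its chance until the last moment. This is true if the critical sections are atomic. It is false in the program, where acquiring the lock decides the race. With many locks, the open pre-phases form a hidden memory that branching-time formulas can inspect and that TR discards.

Changing the reduction might repair such examples. We therefore ask which formulas *any* algorithm can check in time polynomial in the size of the program and the number $N$ of states that TR visits. We assume finite-state programs and confluent post-phases. Movers may depend on the state, and pre-phases may branch, block and loop. Our contributions are:

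1. A reduced system $\mathcal G_k$ with at most $N^k$ states, in which up to $k$ threads are in their pre-phase at once.
2. A dichotomy for next-free CTL\* (Theorem 4). A formula of depth $d$ that is invariant under divergence-preserving stuttering simulation equivalence is decided by $\mathcal G_d$. Every other formula is NP-hard or coNP-hard, given the states that TR visits. So, unless P = NP, the systems $\mathcal G_k$ handle every formula that any method can handle at polynomial cost.
3. An algorithm that decides on which side a formula lies (Theorem 5).

Moreover, Section 4 shows that $d$ open pre-phases are needed, that the hard side reaches PSPACE on deadlock-free programs, and that the positive result fails without confluence unless P = NP.

All proofs are in Appendix A.

## 2 Preliminaries

**Concurrent transition systems.** A concurrent transition system (CTS) has a finite set $S$ of states, an initial state $\sigma_0$, and a labelling $\lambda\colon S\to 2^{AP}$ with $AP$ finite. Its threads $1,\dots,p$ have disjoint finite sets of actions $A_1,\dots,A_p$. An action is a partial function on $S$, and a thread may have several enabled actions. We write $\sigma w$ for the state reached from $\sigma$ by the action sequence $w$, and call $w$ *executable* from $\sigma$ if $\sigma w$ is defined.

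The *full system* $\mathcal F$ is the Kripke structure of reachable states with edges $\sigma\to\sigma\alpha$. A cycle is *invisible* if all its states have the same label.

A *program* of size $n$ describes a CTS whose states have size polynomial in $n$. We assume that listing and executing actions, computing labels and recognizing the movers below take polynomial time.

**Movers.** A *mover assignment* consists of two sets $\mathcal R$ and $\mathcal L$ of pairs $(\sigma,\alpha)$, with $\alpha$ enabled at $\sigma$, such that:

- **M1** If $(\sigma,\alpha)\in\mathcal R\cup\mathcal L$, then $\lambda(\sigma\alpha)=\lambda(\sigma)$.
- **M2** If $(\sigma,\alpha)\in\mathcal R$ and an action $\beta$ of another thread is enabled at $\sigma\alpha$, then $(\sigma\beta,\alpha)\in\mathcal R$ and $\sigma\beta\alpha=\sigma\alpha\beta$.
- **M3** If $(\sigma,\alpha)\in\mathcal L$ and $\beta\ne\alpha$ is enabled at $\sigma$, then $(\sigma\beta,\alpha)\in\mathcal L$ and $\sigma\beta\alpha=\sigma\alpha\beta$.

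An *$\mathcal R$-run* from $\sigma$ is an executable sequence all of whose steps lie in $\mathcal R$, and likewise for $\mathcal L$. Condition M3 is confluence [2]. It also covers actions $\beta$ of the same thread, so it plays the role of the CTL proviso of POR [10].

Lock acquisitions and releases give a mover assignment, provided that labels do not observe them and a release is never an alternative to another action of its thread.

**Dynamic movers.** Stubborn sets [22] give state-dependent assignments, following the idea of [15]. A set $E$ is a *necessary enabling set* (NES) of a disabled action $\beta$ at $\sigma$ if every sequence from $\sigma$ that enables $\beta$ contains an action of $E$. We say that $\alpha$ *right-commutes* with $\beta$ if $\sigma\beta\alpha=\sigma\alpha\beta$ whenever the latter is defined. They *commute strongly* if both orders are executable and agree whenever both actions are enabled.

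**Lemma 1.** *Let $\alpha\in A_i$ range over the actions that never change the label and are enabled at $\sigma$. The following rules define a mover assignment.*

- *$(\sigma,\alpha)\in\mathcal R$ if there is a set $B\supseteq A_i$ such that $\alpha$ right-commutes with all actions outside $B$, and each action in $B\setminus A_i$ is disabled at $\sigma\alpha$ with a NES inside $B$.*
- *$(\sigma,\alpha)\in\mathcal L$ if there is a set $B\ni\alpha$ such that $\alpha$ commutes strongly with all actions outside $B$, and each action in $B\setminus\{\alpha\}$ is disabled at $\sigma$ with a NES inside $B$.*

The first rule takes the NESs at the target state, whereas [15, Eq. 4] takes them at the source. The change is needed for M2. In `x=1; x=0 ‖ y=1; await x==1`, with $x$ initially 0, the action `x=1` satisfies that equation initially (let $B$ contain all actions but `y=1`), but no longer after `y=1`. We therefore do not use the monotonicity lemmas of [15].

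**Transaction reduction.** Let $\mathit{Pre}_i(x)$ be the set of states reached from $x$ by $\mathcal R$-runs of thread $i$, including $x$. A *commit* is a step $(\sigma,\alpha)\notin\mathcal R$ with $\sigma\in\mathit{Pre}_i(x)$ and $\alpha\in A_i$. Its *post-phase* starts at $\sigma\alpha$ and follows the first available $\mathcal L$-step of thread $i$ until there is none or a state repeats.

The *external states* are $\sigma_0$ and, inductively, the end states of the post-phases of commits from external states $x$. TR visits the sets $\mathit{Pre}_i(x)$ for all external $x$ and all $i$, together with these post-phases. We let $N$ be the total number of these visits.

**Logic.** We use next-free CTL\* with the path formula $\infty$ of [11], which holds exactly on infinite paths:

$$\varphi::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf E\psi,\qquad \psi::=\varphi\mid\infty\mid\neg\psi\mid\psi\wedge\psi\mid\psi\,\mathsf U\,\psi .$$

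Here $a\in AP$, and $\mathsf E$ ranges over maximal paths, which may end in a deadlock. A *formula* is a state formula of this logic. Its *depth* is the nesting depth of $\mathsf E$.

**Simulation.** Following [6], we record divergence by an extra state. For a finite Kripke structure $K$, the structure $K^\Delta$ adds a state $\bot$ with a fresh label, an edge to $\bot$ from every state on an invisible cycle of $K$, and then a self-loop at every state.

On reflexive structures, a relation $Q$ is a (stuttering) *simulation* if related states have equal labels and the following holds. Whenever $s\,Q\,t$ and $s\to s'$, there is a path $t=t_0\to\dots\to t_m$ with $m\ge1$, $s\,Q\,t_j$ for all $j<m$, and $s'\,Q\,t_m$. It is a *bisimulation* if its inverse is also a simulation. The greatest simulation is a preorder $\preceq$, and $\approx$ is the induced equivalence.

We also need a version with $k$ rounds. A *stretching* of an infinite sequence repeats each entry a finite, positive number of times. Let $s\preceq_0t$ if the labels agree. Let $s\preceq_{k+1}t$ if every infinite path from $s$ has a stretching $\pi$ for which some path $\rho$ from $t$ satisfies $\pi(j)\preceq_k\rho(j)$ for all $j$. By induction, these are preorders with ${\preceq}\subseteq{\preceq_{k+1}}\subseteq{\preceq_k}$. We write $\approx_k$ for the induced equivalences.

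States of finite Kripke structures $K,K'$ are always compared in $K^\Delta,K'^\Delta$. A formula is *$\approx$-invariant* if it has the same truth value at any two such states with $s\approx t$.

## 3 Branching-Time Transaction Reduction

We first define the reduced systems and relate them to the full system. We then determine which formulas they decide.

### 3.1 Pending transactions

A state of the reduced system is an external state together with the progress of each thread in its pre-phase.

**Definition 1 (Configuration).** A *configuration* is a tuple $c=(x;\sigma_1,\dots,\sigma_p)$, with $x$ external and $\sigma_i\in\mathit{Pre}_i(x)$, such that

$$[c]=x\,u_1\cdots u_p$$

is defined, where $u_i$ is an $\mathcal R$-run of thread $i$ from $x$ to $\sigma_i$. Its label is $\lambda(x)=\lambda([c])$. Thread $i$ is *pending* if $\sigma_i\neq x$.

**Definition 2 ($k$-pending system).** The Kripke structure $\mathcal G_\infty$ consists of all configurations, with initial state $(\sigma_0;\sigma_0,\dots,\sigma_0)$. A configuration $c$ has one edge for each action $\alpha\in A_i$ enabled at $[c]$:

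- If $(\sigma_i,\alpha)\in\mathcal R$, a *pre-edge* replaces $\sigma_i$ by $\sigma_i\alpha$.
- Otherwise, let $v$ be the post-phase of the commit $(\sigma_i,\alpha)$ and $x'=\sigma_i\alpha v$. A *commit edge* replaces $x$ and $\sigma_i$ by $x'$, and each other $\sigma_j$ by $x'u_j$.

The system $\mathcal G_k$ is the substructure induced by the configurations with at most $k$ pending threads.

**Lemma 2.** *These definitions do not depend on the choice of the runs $u_i$. The edge of $c$ for $\alpha$ ends in a configuration $c'$, and an $\mathcal L$-run leads from $[c]\alpha$ to $[c']$. For $k\geq1$, $\mathcal G_k$ has at most $N^k$ states and can be built in time $N^k\cdot\mathrm{poly}(n+N)$.*

Skipping post-phases loses nothing. For $\mathcal R=\emptyset$, the next theorem is essentially confluence reduction [2].

**Theorem 1.** *$\mathcal F$ and $\mathcal G_\infty$ satisfy the same formulas.*

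To follow a path of $\mathcal G_\infty$, we can delay each pre-phase until just before its commit, which takes one additional pending thread. A nested path quantifier may branch off while that thread is still pending. Each round of simulation therefore costs one thread.

**Theorem 2.** *The initial states of $\mathcal G_\infty$ and $\mathcal G_k$ are related by $\approx_k$.*

### 3.2 The dichotomy

An $\approx$-invariant formula may alternate $\mathsf E$ and negation freely, so Theorem 2 does not apply to it by induction on its syntax. The following preservation theorem closes this gap. Its proof passes to a powerset structure in which a simulated path can be copied exactly, as far as formulas of smaller depth can tell.

**Theorem 3.** *An $\approx$-invariant formula of depth $d$ has the same truth value at any two states $s\approx_dt$ of finite Kripke structures.*

For a fixed formula $\Phi$, let $\mathrm{MC}(\Phi)$ be the following problem: given a program, a mover assignment and the list of the $N$ visits of TR, decide whether $\mathcal F\models\Phi$.

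**Theorem 4 (Dichotomy).** *Let $\Phi$ be a formula of depth $d\ge1$.*

1. *If $\Phi$ is $\approx$-invariant, then $\mathcal F\models\Phi\iff\mathcal G_d\models\Phi$ for every CTS and every mover assignment satisfying M1–M3. Hence $\mathrm{MC}(\Phi)$ is solvable in polynomial time.*
2. *Otherwise, $\mathrm{MC}(\Phi)$ is NP-hard or coNP-hard, already for programs whose threads share only locks (and may block forever). Moreover, for every $k$ there is such a program for which $\mathcal F$ and $\mathcal G_k$ disagree on $\Phi$.*

The second part has to work for an arbitrary formula, of which we know only that it separates two states $r_1\approx r_2$. We build a thread that runs a long alternating sequence $r_1,r_2,r_1,r_2,\dots$ in parallel. It behaves like $r_1$ unless pending threads block some of its moves, which they can do only by satisfying a given CNF formula. If they can, the sequence may lose any of its entries, and $\Phi$ can no longer tell whether it started with $r_1$ or $r_2$.

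**Theorem 5.** *It is decidable whether a formula is $\approx$-invariant.*

Call a formula *existential* if it is built from literals by $\wedge$, $\vee$, $\mathsf E[\varphi\,\mathsf U\,\varphi']$ and $\mathsf E(\infty\wedge\psi)$, where $\psi$ is built from existential formulas by $\wedge$, $\vee$, $\mathsf U$ and $\mathsf G$.

**Corollary 1.** *Boolean combinations of existential formulas are $\approx$-invariant. In particular, on deadlock-free programs, every fixed next-free ACTL\* formula can be checked in time polynomial in $n+N$.*

In contrast, deadlock freedom, $\mathsf{AF}\,a$ and $\mathsf{AG}\,\mathsf{EF}\,a$ are not $\approx$-invariant. An edge to a new deadlock state with the same label can change their truth values without changing the $\approx$-class.

## 4 Limits of the Reduction

**The number of pending threads.** Theorem 4 uses as many pending threads as the formula has levels. This number is necessary.

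**Theorem 6.** *For every $d\geq1$ there are an existential CTL formula $\varphi_d$ of depth $d$ and a deadlock-free program for which $\mathcal F$ and $\mathcal G_{d-1}$ disagree on $\varphi_d$. Under the exponential time hypothesis, no algorithm checks the formulas $\varphi_d$ on deadlock-free programs in time $f(d)(n+N)^{o(d)}$ with $f$ computable.*

**Deadlocks.** The programs in Theorem 4(2) contain pre-phases that never commit. TR allows such pre-phases, but excluding them does not make CTL tractable. Ordinary critical sections can store the tape of a Turing machine.

**Theorem 7.** *For atomic propositions $a,b,c$, the problem $\mathrm{MC}(\mathsf E[\neg\mathsf E[a\,\mathsf U\,b]\ \mathsf U\ c])$ is PSPACE-complete. This holds for deadlock-free programs in which every thread holds at most one lock and never blocks while holding it.*

**Non-deterministic post-phases.** The TR of [15] permits choices after the commit, which M3 excludes. The next theorem shows the price of permitting them.

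**Theorem 8.** *Suppose that post-phase actions need only preserve labels, never block, and commute to the left of all actions of other threads, and that TR explores all resulting post-phases. Then a fixed existential CTL formula of depth 2 is NP-hard to check, given the states that this TR visits.*

## 5 Related Work

Reduction goes back to Lipton [16]. Cohen and Lamport [4] treat liveness, Flanagan and Qadeer [8] apply transactions to model checking, and state-dependent movers are developed in [12, 15]. Gangamreddypalli et al. [9] extend reduction to structured concurrency. These works concern safety, refinement or linear-time properties.

For branching time, the closest results are on POR. Gerth et al. [10] preserve next-free CTL\* by exploring either one invisible action or all actions, and confluence reduction [2] rests on the same principle. Penczek et al. [17] weaken the conditions for universal branching-time properties. These methods give priority to actions. They do not treat right movers such as competing lock acquisitions, which are the reason for our pending threads.

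Yannakakis [23] proved that deadlock detection is NP-complete for two-phase locked transactions. This is a precursor of Theorem 4(2) for one property. Recent lower bounds concern finding a near-optimal POR [13] and checking that a proposed reduction is sound [7]. In our setting, a sound reduction is given and the property varies.

Theorem 3 is a preservation theorem without loss of quantifier rank, in the tradition of Rossman [18] and Abramsky and Reggio [1]. From that work we take the strategy of passing to equivalent structures on which a weak bounded equivalence implies a strong one. The hardness proof uses Simon's subword congruence [19] and Higman's lemma [14]. Decidability rests on the refinement quantifiers of Bozzelli et al. [3].

## 6 Conclusion

With confluent post-phases, and unless P = NP, a next-free CTL\* formula can be checked on all finite-state programs at a cost polynomial in that of TR exactly when it is $\approx$-invariant. For those formulas it suffices to keep one transaction pending per level of nesting.

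We have not implemented the reduction. The exact boundary for programs whose transactions can always complete remains open; Corollary 1 and Theorem 7 place formulas on both sides of it.

## A Correctness Proofs

### A.1 Movers and configurations

**Proof of Lemma 1.** If an action is disabled with a NES inside $B$, then after a step outside $B$ it is still disabled with the same NES. The action $\beta$ in M2 or M3 is enabled, so it lies outside $B$. It therefore commutes with $\alpha$ as required, and the same $B$ witnesses that $(\sigma\beta,\alpha)$ is a mover. ∎

**Lemma 3.**

- (a) *Let $u$ be an $\mathcal R$-run from $\sigma$ and let $w$ be executable from $\sigma u$, with no thread occurring in both. Then $u$ is an $\mathcal R$-run from $\sigma w$, and $\sigma wu=\sigma uw$.*
- (b) *For each $i$, let $u_i$ be an $\mathcal R$-run of thread $i$ from $x$. If one interleaving of the $u_i$ is executable from $x$, then all interleavings are $\mathcal R$-runs from $x$ with the same end state.*
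- (c) *Let $v$ be an $\mathcal L$-run from $\sigma$ and let $\beta$ be enabled at $\sigma$. Either $v$ is an $\mathcal L$-run from $\sigma\beta$ and $\sigma\beta v=\sigma v\beta$, or $\beta$ occurs in $v$ and an $\mathcal L$-run of length $|v|-1$ leads from $\sigma\beta$ to $\sigma v$.*

*Proof.* For (a), move the letters of $w$ to the left through $u$ by M2. For (c), apply M3 along $v$ until its end or the first occurrence of $\beta$.

For (b), use induction on the total length. Let $w\alpha$ be an executable interleaving with $u_i=u_i'\alpha$, and let $r$ be $w$ without the actions of thread $i$. By induction, $w$, $ru_i'$ and $u_i'r$ are $\mathcal R$-runs ending in $xw$. Hence $xru_i$ is defined, and by (a) so is $xu_i'\alpha r$. Applying (a) to the single step $\alpha$ and the sequence $r$ gives $(xw,\alpha)\in\mathcal R$. So every executable interleaving is an $\mathcal R$-run.

By M2, swapping adjacent actions of different threads in such a run gives another executable interleaving with the same end state. These swaps connect all interleavings. ∎

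**Proof of Lemma 2.** By Lemma 3(b) we may execute $u_i$ first. It can then be replaced by any other $\mathcal R$-run of thread $i$ to $\sigma_i$. So Definition 1 is independent of the runs.

Let $\alpha\in A_i$ be enabled at $[c]$, and let $u$ be the concatenation of the $u_j$ with $j\ne i$, in any order. Then $u$ is an $\mathcal R$-run from $x$ and $xuu_i\alpha$ is defined. By Lemma 3(a), $\alpha$ is enabled at $\sigma_i$ and $\sigma_i\alpha u=[c]\alpha$. For a pre-edge, this gives $[c']=[c]\alpha$.

For a commit edge, no action of $u$ occurs in $v$, so by Lemma 3(c), $v$ is also an $\mathcal L$-run from $[c]\alpha$. Moving $u$ past $u_i\alpha v$ shows that $u$ is an $\mathcal R$-run from $x'$ with $x'u=[c]\alpha v$. Taking $u_j$ first in $u$ gives $x'u_j\in\mathit{Pre}_j(x')$. So $c'$ is a configuration and $[c']=[c]\alpha v$.

Now take $u_j$ last in $u$ and move only the rest of $u$. This shows that $\sigma_ju_i\alpha v$ is defined, and by Lemma 3(a) it equals $x'u_j$. Thus $x'u_j$ does not depend on the choice of $u_j$. In particular, a commit edge creates no pending thread.

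A configuration of $\mathcal G_k$ is determined by $x$ and a $k$-tuple of pairs $(i,\sigma_i)$ that lists all pending threads. So there are at most $\sum_x(\sum_i|\mathit{Pre}_i(x)|)^k\le N^k$ of them. Shortest runs $u_i$ have length at most $N$, so each tuple and its edges are processed in polynomial time. ∎

**Proof of Theorem 1.** Relate $\sigma$ to $c$ if an $\mathcal L$-run $v$ leads from $\sigma$ to $[c]$. Related states have equal labels, and the initial states are related.

Consider a step $\beta$ from $\sigma$. In the first case of Lemma 3(c), $c$ has an edge for $\beta$, and its target is related to $\sigma\beta$ by Lemma 2. In the second case, $\sigma\beta$ is related to $c$ by a shorter run. The second case cannot repeat forever. If $\sigma$ is a deadlock, then $v$ is empty and $c$ is a deadlock.

Conversely, an edge of $c$ for $\beta$ is matched by $v\beta$, and all states along $v$ are related to $c$. If $c$ is a deadlock, then $v$ leads to a deadlock.

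So every maximal path on either side is matched, up to stuttering, by a maximal path through related states on the other side, and both are finite or both are infinite. By induction on formulas, related states agree on all of them. ∎

**Proof of Theorem 2.** The identity is a simulation from $\mathcal G_k^\Delta$ to $\mathcal G_\infty^\Delta$.

For the converse, call $c'=(x;\sigma_1',\dots,\sigma_p')$ *behind* the configuration $c=(x;\sigma_1,\dots,\sigma_p)$ if each $\sigma_i'$ lies on an $\mathcal R$-run of thread $i$ from $x$ to $\sigma_i$. By Lemma 3(b), $c'$ is then a configuration. We prove by induction on $j\le k$:

> If $c'$ is behind $c$ and has at most $k-j$ pending threads, then $c\preceq_jc'$, where $c$ is taken in $\mathcal G^\Delta_\infty$ and $c'$ in $\mathcal G^\Delta_k$.

For $j=0$, the labels agree. For $j\ge1$, we answer a path from $c$ edge by edge. When the path is at $e$, the answer is at some $e'$ behind $e$ with at most $k-j$ pending threads.

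*A pre-edge or an added self-loop* is answered by staying at $e'$.

*A commit edge for $\alpha\in A_i$* is answered in two stages. First, thread $i$ catches up with its position in $e$ by pre-edges, reaching $e''$. These edges exist by Lemma 3(b). The configurations passed are behind $e$ and have at most $k-j+1$ pending threads, so the induction hypothesis applies to them.

Next, $[e]=[e'']w$ for an $\mathcal R$-run $w$ of other threads, so $\alpha$ is enabled at $[e'']$ by Lemma 3(a). The answer takes this commit edge. Both sides reach the same external state. Choosing the runs of $e''$ as prefixes of those of $e$ shows that the answer is still behind. Thread $i$ is no longer pending, so the bound $k-j$ is restored.

*An edge to $\bot$* means that $e$ lies on an invisible cycle $Z$ of $\mathcal G_\infty$. If $Z$ contains a commit edge, answer infinitely many rounds of $Z$ as above. Otherwise, some thread $i$ runs through a nonempty cycle of $\mathcal R$-steps on $Z$; let it catch up and repeat that cycle alone. In both cases we obtain an infinite path of $\mathcal G_k$ with constant label. It reaches an invisible cycle, from where the answer moves to $\bot$.

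Each configuration $g$ passed on the way is behind some $z$ on $Z$ and has at most $k-j+1$ pending threads. States on a common invisible cycle are bisimilar, so $e\preceq z\preceq_{j-1}g$.

This proves the claim. Taking $j=k$ for the initial configuration gives the theorem. ∎

### A.2 The preservation theorem

We first remove maximality and divergence from the logic. A *$\Delta$-structure* is a reflexive structure in which states labelled $\bot$ have only such states as successors.

*Blind formulas* are interpreted on reflexive structures. They are built from atoms, including $\bot$, by Boolean connectives and operators $\mathsf E_W(\varphi_1,\dots,\varphi_r)$. Here $W\subseteq(\{0,1\}^r)^\omega$ is $\omega$-regular, and membership in $W$ is unchanged by stretching. The operator says that, along some infinite path, the sequence of truth vectors of the $\varphi_j$ lies in $W$. By induction, bisimilar states agree on blind formulas.

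A state is *dead* if it is not labelled $\bot$ and no other label is reachable from it. This is a blind formula of depth 1.

**Lemma 4.**

- (a) *From a formula $\Phi$ one can compute a blind formula $\Phi^\Delta$ such that $K,s\models\Phi\iff K^\Delta,s\models\Phi^\Delta$ for all states $s$ of finite Kripke structures $K$.*
- (b) *Consider $\Delta$-structures in which every non-$\bot$ state has an edge to a dead state with the same label. On these, $\Phi^\Delta$ is equivalent to a blind formula of the same depth as $\Phi$.*
- (c) *For every finite $\Delta$-structure $D$ there is a finite Kripke structure $K$, whose only invisible cycles are self-loops, such that each non-$\bot$ state of $D$ is bisimilar to a state of $K$ in $K^\Delta$.*

*Proof.* (a) Two facts follow by induction on formulas. States on a common invisible cycle of $K$ agree on all formulas. So do dead states with equal labels, since their maximal paths in $K$ are finite and consist of such states.

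To translate $\mathsf E\psi$, first translate the maximal state subformulas of $\psi$. Let $\psi^+$ and $\psi^-$ result from then replacing $\infty$ by true and false. Ask for a path of one of three kinds:

1. its label changes infinitely often, and it satisfies $\psi^+$;
2. it enters $\bot$ after a nonempty prefix, and that prefix, with its last state repeated forever, satisfies $\psi^+$;
3. it contains a dead state and satisfies $\psi^-$.

This condition is $\omega$-regular and unchanged by stretching. An infinite path of $K$ with finitely many label changes eventually stays among states on a common invisible cycle. By the two facts, the three kinds therefore correspond to the infinite paths of $K$ with infinitely many label changes, the other infinite paths, and the finite maximal paths.

(b) The test for dead states raises the depth only when $\psi$ contains no path quantifier. In that case, replace it in the third kind by "the label is eventually constant and not $\bot$". Such a path can be diverted to a dead state without changing its sequence of labels.

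(c) Remove the $\bot$-states, contract the strongly connected components of the label-preserving edges, and delete all self-loops. Then put a self-loop on each component that had an edge to a $\bot$-state. Relating states to their components, and $\bot$-states to $\bot$, is a bisimulation. ∎

By (a) and (c), if $\Phi$ is $\approx$-invariant, then $\Phi^\Delta$ agrees on any two $\approx$-equivalent non-$\bot$ states of finite $\Delta$-structures.

**Proof of Theorem 3.** Let $K$ be the disjoint union of the two structures and one isolated state for each label, and let $D=K^\Delta$. Define a finite $\Delta$-structure $\hat D$. Its states are the nonempty sets of equally labelled states of $D$, and

$$X\to X'\iff\text{every state of }X\text{ has a successor in }X'.$$

It has the following properties.

1. $\{s\}\approx s$. Indeed, $\{(X,s):s\in X\}$ and $\{(s,\{s\}):s\in D\}$ are simulations.
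2. If $X\subseteq Z$, then $X\to Z$ and $Z\preceq X$. The first holds because $D$ is reflexive, and the second because every successor of $Z$ is a successor of $X$.
3. The pointwise union of two paths with equal label sequences is a path.
4. If $X\preceq_kY$, then $X\approx_kX\cup Y$.

In property 4, one direction is property 2. The other is by induction on $k$. If a stretched path $\pi$ from $X$ is matched by $\rho$ from $Y$, then it is also matched by the path $\pi(j)\cup\rho(j)$ from $X\cup Y$.

We claim that states $X\approx_kY$ of $\hat D$ agree on blind formulas of depth at most $k$. This is clear for $k=0$. For $k\geq1$, let $\mathsf E_W(\varphi_1,\dots,\varphi_r)$ hold at $X$, with the $\varphi_i$ of depth less than $k$. Choose a stretching $\pi$ of a witness and a path $\rho$ from $Y$ with $\pi(j)\preceq_{k-1}\rho(j)$ for all $j$. Then

$$Y,\ \ \pi(0)\cup\rho(0),\ \ \pi(1)\cup\rho(1),\ \dots$$

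is a path by properties 2 and 3. Its states are $\approx_{k-1}$-equivalent to $\pi(0),\pi(0),\pi(1),\dots$ respectively, by $X\approx_kY$ and property 4. By induction it is a witness at $Y$. The claim follows by symmetry.

Lemma 4(b) applies to $\hat D$, because adding the isolated state of the same label to a non-$\bot$ set gives a dead successor. If $s\approx_dt$, then $\{s\}\approx_d\{t\}$, so these two sets agree on $\Phi^\Delta$. By $\approx$-invariance and property 1, so do $s$ and $t$. ∎

### A.3 The dichotomy

Part 1 of Theorem 4 follows from Lemma 2 and Theorems 1–3, since a fixed formula can be checked on an explicit structure in polynomial time. For part 2 we need two lemmas.

A *chain* in a reflexive structure is a nonempty word $s_0s_1\cdots s_m$ of states with $s_0\succeq s_1\succeq\dots\succeq s_m$. Its label is the common label of its letters. A *joint step* moves every letter along an edge, possibly a self-loop, so that the result is again a chain.

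**Lemma 5.** *Let $ww'$ be a chain with $w'$ nonempty, and let $w'\to v'$ be a joint step. Then some sequence of joint steps leads from $ww'$ to a chain with suffix $v'$, and all chains before the last have suffix $w'$.*

*Proof.* Use induction on $|w|$, the empty case being trivial. Write $w=w''s$. Since $s$ simulates the first letter of $w'$, there is a path $s=t_0\to\dots\to t_m$ such that $t_0w'\to\dots\to t_{m-1}w'\to t_mv'$ are joint steps. Apply the induction hypothesis to each of them in turn. ∎

Fix a finite $\Delta$-structure $D$. A *marked chain* is a chain of $D$ whose letters are marked *live* or *spent*, the first being live. Let $\mathcal C$ be the reflexive structure of all marked chains with these edges:

- **C1** a joint step that keeps the marks;
- **C2** deleting a letter other than the first;
- **C3** marking a live letter other than the first as spent;
- **C4** deleting all letters before some live letter.

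Subwords below need not be contiguous, and they retain the marks.

**Lemma 6.** *For every blind formula $\varphi$ there is $g\ge1$ such that marked chains with the same subwords of length at most $g$ agree on $\varphi$ in $\mathcal C$.*

*Proof.* For atoms take $g=1$, and for Boolean connectives take the maximum. Let $\varphi=\mathsf E_W(\varphi_1,\dots,\varphi_r)$, and let $g$ work for all $\varphi_i$. The subwords of length at most $g$ divide the marked chains into finitely many classes.

Suppose that $w$ is a subword of $w'$ and both lie in one class. Fix an embedding. The first letter of $w$ is live, so one C4 edge followed by C2 edges leads from $w'$ to $w$. Every chain on this path lies between $w$ and $w'$ in the subword order, and hence in the same class. The $\varphi_i$ are therefore constant on the path, so $w\models\varphi$ implies $w'\models\varphi$.

Thus $\varphi$ is upward closed within each class. By Higman's lemma [14], every set of words over a finite alphabet has finitely many subword-minimal elements. Increase $g$ to at least the length of every minimal model of $\varphi$ in every class. The subwords up to this length determine the class and which of its minimal models a chain contains. ∎

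**Proof of Theorem 4(2).** Since $\Phi$ is not $\approx$-invariant, some finite $K$ has states $r_1\approx r_2$ that disagree on it. By Lemma 4(c), we may assume that the only invisible cycles of $K$ are self-loops. Let $D=K^\Delta$, and take $g$ from Lemma 6 for $\Phi^\Delta$.

Consider the chains $(r_1r_2)^g$ and $(r_2r_1)^g$ with all letters live. Both contain every word over $\{r_1,r_2\}$ of length at most $g$, so they agree on $\Phi^\Delta$ in $\mathcal C$. One of $r_1,r_2$ has the opposite truth value, and by symmetry we let it be $r_1$. Put $w_0=(r_1r_2)^g$ and $m=2g-1$. All these objects depend only on $\Phi$.

*The program.* Let $\Psi$ be a CNF formula with $h\geq1$ clauses in which every variable occurs at most three times. Satisfiability of such formulas is NP-complete [21].

For each $j\in\{1,\dots,m\}$ there is a *gadget*, with one lock $\ell_{j,C}$ per clause $C$ and one thread per variable. This thread first chooses a truth value. It may then acquire any free locks of its gadget whose clauses are satisfied by that value. It may halt at any time, and it never releases a lock.

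There is also a *main thread*. Its locations are the non-$\bot$ chains $(s_j)_{j\in J}$, indexed in increasing order by sets $J$ with $0\in J\subseteq\{0,\dots,m\}$. It starts at $w_0$, and the label of its location is the label of the program state. It has the following actions:

- any joint step to a different non-$\bot$ chain;
- a step that changes nothing, at each chain that has a joint step to $\bot\cdots\bot$;
- for $j\in J\setminus\{0\}$ and any clause $C$, acquiring $\ell_{j,C}$ and thereby removing $j$ from $J$.

Let $\mathcal R$ consist of all steps of gadget threads, and let $\mathcal L=\emptyset$. This satisfies M1–M3. In an external state only the main thread has moved, so there are $O((h+1)^m)$ external states. The sets $\mathit{Pre}_i(x)$ have constant size. Hence the program and the visits of TR can be produced in polynomial time.

Gadget steps and acquisitions are irreversible. On an invisible cycle of joint steps, each letter is constant by the choice of $K$. So the invisible cycles of $\mathcal F$ use only the steps that change nothing. Consequently, a state of $\mathcal F$ has an edge to $\bot$ in $\mathcal F^\Delta$ exactly when its chain has a joint step to $\bot\cdots\bot$.

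For $j\in J\setminus\{0\}$, the main thread holds no lock of gadget $j$. Call this gadget *closed* if all its locks are held. Call it *live* if it is not closed but its threads can close it, and *spent* otherwise. The main thread can remove $j$ exactly when the gadget is not closed.

*Case 1: $\Psi$ is unsatisfiable.* No gadget ever closes. Relate each program state to the letter $s_0$ of its chain, and $\bot$ to $\bot$. Every edge of $\mathcal F^\Delta$ maps to an edge of $D$. Conversely, an edge from $s_0$ is matched by removing all other indices and then taking that edge. So this is a bisimulation, and $\mathcal F$ agrees with $r_1$ on $\Phi$.

*Case 2: $\Psi$ is satisfiable.* Initially all gadgets are live. For a program state, let $j^*$ be the largest index in $J$ whose gadget is closed, or $0$ if there is none. Relate the state to its *image* $(s_j)_{j\in J,\,j\ge j^*}$, where the first letter is live and the others carry the status of their gadgets. Relate $\bot$ to all marked chains labelled $\bot$. We show that this is a bisimulation between $\mathcal F^\Delta$ and $\mathcal C$.

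Every edge of $\mathcal F^\Delta$ keeps the image or changes it by one edge:

- A joint step, including one to $\bot$, gives C1.
- Removing $j$ keeps the image if $j<j^*$ and gives C2 if $j>j^*$. The index $j^*$ cannot be removed.
- A step of gadget $j$ matters only if $j\in J$, $j>j^*$ and the status changes. The gadget then turns from live to spent (C3) or from live to closed (C4).

Conversely, every edge from the image is matched by a path on which the image changes only at the last step:

- For C1, use Lemma 5.
- For C2, the gadget is not closed, so the main thread can acquire one of its locks.
- For C3, halt the threads of the gadget one by one until it is spent.
- For C4, run the threads of the gadget until it closes. It is live up to that point.

The initial state has image $w_0$. So $\mathcal F$ agrees with $w_0$, and hence disagrees with $r_1$.

We have reduced satisfiability to $\mathrm{MC}(\Phi)$ if $r_1\not\models\Phi$, and unsatisfiability otherwise.

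Finally, let $\Psi$ consist of $k+1$ unit clauses on distinct variables. Case 2 applies to $\mathcal F$. In a configuration of $\mathcal G_k$, at most $k$ gadget threads have moved, so no gadget is closed. The steps of the main thread are commits and remain in $\mathcal G_k$. So the bisimulation of Case 1 applies to $\mathcal G_k$, and the two systems disagree on $\Phi$. ∎

**Proof of Corollary 1.** By induction, an existential formula that holds at $s$ holds at every $t\succeq s$. For $\mathsf E[\varphi\,\mathsf U\,\varphi']$, match a finite witness and extend the match to a maximal path. For $\mathsf E(\infty\wedge\psi)$, a path of kind 1 or 2 in Lemma 4(a) is matched by a path of the same kind, and $\psi$ is monotone in its state subformulas.

On a deadlock-free program, every $\mathsf E\psi$ in the negation of an ACTL\* formula may be replaced by $\mathsf E(\infty\wedge\psi)$. Theorem 4(1) applies to the result. ∎

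### A.4 Decidability

We use two published results on the modal $\mu$-calculus. It is decidable and has the finite model property [20]. It is also effectively closed under the refinement quantifier [3, Sec. 6]: from $\gamma$ one can compute a formula $\exists\gamma$ that holds at $s$ exactly when $s$ strongly simulates some state, of some structure, that satisfies $\gamma$. A *strong* simulation preserves labels and matches every edge by a single edge.

**Proof of Theorem 5.** For a property $\gamma$, let ${\uparrow}\gamma$ hold at $s$ if some state $t\preceq s$ of some reflexive structure satisfies $\gamma$. For a blind formula $\varphi$, define a property $\varphi^\circ$ by keeping atoms and Boolean connectives and putting

$$\mathsf E_W(\vec\varphi)^\circ=\bigvee_{\theta\in\{0,1\}^r}\Big((\vec\varphi^{\,\circ}=\theta)\wedge{\uparrow}\mathsf E_{W_\theta}(\vec\varphi^{\,\circ})\Big),\qquad W_\theta=\{w:\theta w\in W\}.$$

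By induction, $\varphi^\circ$ is invariant under $\approx$ on all reflexive structures.

*Step 1: $\varphi^\circ$ is effectively definable in the $\mu$-calculus.* By induction, $\gamma=\mathsf E_{W_\theta}(\vec\varphi^{\,\circ})$ is definable, and it is invariant under bisimulation. Replace each $\Diamond\chi$ in it by $\chi\vee\Diamond\chi$, and dually for $\Box$. The resulting formula $\gamma'$ evaluates $\gamma$ in the reflexive closure.

We claim that ${\uparrow}\gamma$ equals $\exists\gamma'$ on reflexive structures. A witness of $\exists\gamma'$ gives a witness of ${\uparrow}\gamma$ by reflexive closure. Conversely, let $t\preceq s$ satisfy $\gamma$, and consider the structure of two-letter chains with joint steps. Its state $st$ is strongly simulated by $s$. By Lemma 5 it is bisimilar to $t$, so it satisfies $\gamma$.

*Step 2: for each state $s$ of a finite $\Delta$-structure, some state $s'\approx s$ of a finite $\Delta$-structure satisfies $\varphi$ exactly when $s$ satisfies $\varphi^\circ$.* Start with the structure of $s$. For each state and each property ${\uparrow}\gamma$ in $\varphi^\circ$ that holds there, add a disjoint copy of a witness. Repeat this $\omega$ times to obtain $D$. Let $D^*$ be $D$ with an additional edge $t\to t'$ whenever $t'\preceq t$. The identity and the preorder of $D$ are simulations showing that each state of $D^*$ is $\approx$-equivalent to its copy in $D$.

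In $D^*$, each subformula $\chi$ of $\varphi$ is equivalent to $\chi^\circ$, by induction. If $\mathsf E_W(\vec\varphi)$ holds at a state, that state is its own witness for the corresponding $\uparrow$-property. Conversely, a witness for that property is present in $D^*$ and is one edge away.

So $s$ in $D^*$ has the required properties, except for finiteness. The condition of being $\approx$-equivalent to $s$ is definable in the $\mu$-calculus as $Y_s\wedge Z_s$, using the greatest solution of

$$Y_t=\lambda_t\wedge\bigwedge_{t\to t'}\mathsf E[Y_t\,\mathsf U\,Y_{t'}],\qquad Z_t=\lambda_t\wedge\bigvee_B\Big(\bigwedge_{b\in B}Z_b\wedge\Box\bigvee_{b\in B,\ b\to b'}Z_{b'}\Big).$$

Here $t$ ranges over the finite structure of $s$, and $\lambda_t$ tests for its label. The sets $B$ are those that contain $t$ and whose states are reachable from $t$ within $B$. The finite model property, applied with the modalities changed as in Step 1, gives a finite reflexive model. Its reachable part is a $\Delta$-structure, since $s$ simulates it.

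*Step 3.* If $\Phi$ is $\approx$-invariant, Step 2 shows that $\Phi^\Delta$ and $(\Phi^\Delta)^\circ$ agree at all non-$\bot$ states of finite $\Delta$-structures. The converse holds because $(\Phi^\Delta)^\circ$ is invariant. That the reachable part is a $\Delta$-structure is expressible in the $\mu$-calculus. By Step 1 and the finite model property, agreement is therefore a validity question of that logic, which is decidable. ∎

### A.5 Limits

In the next two proofs, $\mathcal R$ consists of the lock acquisitions and $\mathcal L$ of the releases. Labels depend only on a shared variable $z$.

**Proof of Theorem 6.** Take a graph whose vertices have colours $1,\dots,d$. There is a lock for each vertex and each edge. The thread of vertex $v$ repeatedly acquires the locks of $v$ and its edges in a global order, sets $z$ to the colour of $v$, and releases them. Initially $z=0$. The program is deadlock-free and has at most $d+1$ external states, so $N$ is polynomial. Let

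$$\varphi_0=\mathrm{true},\qquad\varphi_j=\mathsf E[(z{=}0\wedge\varphi_{j-1})\ \mathsf U\ z{=}j].$$

Call a vertex *available* if no other thread holds one of its locks. We claim that, at a state with $z=0$, the formula $\varphi_j$ holds exactly when there are pairwise non-adjacent available vertices of colours $1,\dots,j$.

Given such vertices, run the one of colour $j$ alone. The others stay available, so induction applies. Conversely, take the last state with $z=0$ on a witness. There a vertex $v_j$ of colour $j$ holds all its locks, and $\varphi_{j-1}$ holds. Induction gives available vertices $v_1,\dots,v_{j-1}$, which cannot be adjacent to $v_j$. No lock has been released, so all $j$ vertices were available at the start.

Thus $\mathcal F\models\varphi_d$ exactly when there is an independent set with one vertex of each colour. Under the exponential time hypothesis, this problem has no algorithm with running time $f(d)\,n^{o(d)}$ [5, Ch. 14].

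Following nested witnesses as above leads to a state with $z=0$ in which $d$ threads hold locks. The same holds for witnesses in $\mathcal G_{d-1}$, which has no such configuration. So $\varphi_d$ is false there, even if the independent set exists. ∎

**Proof of Theorem 7.** Membership in PSPACE follows by nested reachability over states of polynomial size.

For hardness, take a deterministic Turing machine with a given polynomial number of cells and at least two tape symbols, whose head moves at every step. We let it begin by overwriting the tape with its input. Acceptance then does not depend on the initial tape contents.

Each cell $i$ has a lock $\ell_i$. For each cell $i$ and symbol $e$, the thread $T_{i,e}$ repeats

$$\text{acquire }\ell_i;\quad z:=\delta_{i,e}(z);\quad\text{release }\ell_i,$$

where the assignment is atomic. Call the thread *armed* between its acquisition and its assignment.

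The values of $z$ are $\mathit{start}$ (initially), $\mathit{wrong}$, $\mathit{lost}$, $\mathit{accept}$, $\mathit{wait}(q,i,i',e')$ and $\mathit{check}(q,i,i',e')$. The last two say that the machine is in control state $q$ at cell $i$ and has just written $e'$ to cell $i'\ne i$. A further thread repeats one action that changes $\mathit{wait}$ to $\mathit{check}$ and leaves other values unchanged. The function $\delta_{j,e}$ acts as follows.

- On $\mathit{start}$ or a $\mathit{check}$ value with the head at $j$, it performs the machine step that reads $e$. The result is $\mathit{accept}$, $\mathit{lost}$ on rejection, or the corresponding $\mathit{wait}$ value.
- On $\mathit{check}(q,i,i',e')$ with $j=i'$ and $e\ne e'$, it returns $\mathit{wrong}$.
- In all other cases, it returns $\mathit{lost}$.

External states are determined by $z$, so $N$ is polynomial. Let $a$, $b$ and $c$ hold at the $\mathit{check}$ values, at $\mathit{wrong}$ and at $\mathit{accept}$, respectively.

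At a state with $z=\mathit{check}(q,i,i',e')$, the formula $\mathsf E[a\,\mathsf U\,b]$ is false exactly when $T_{i',e'}$ is armed. If it is armed, no other thread of that cell can assign first, so the next change of $z$ is not to $\mathit{wrong}$. If it is not armed, a thread $T_{i',e}$ with $e\ne e'$ is armed or can become armed without changing $z$.

Consider a witness of the whole formula, up to its first $\mathit{accept}$ state. It avoids $\mathit{lost}$ and $\mathit{wrong}$, so all its assignments by threads $T_{i,e}$ are machine steps. Between consecutive machine steps it visits a $\mathit{check}$ state, where the thread for the symbol just written is armed. That thread holds the lock until it assigns. The next step on that cell therefore reads the correct symbol, and the machine accepts.

Conversely, an accepting computation gives a witness. After each step, release the lock, arm the thread of the written symbol, change $\mathit{wait}$ to $\mathit{check}$, and perform the next step. On the first visit to a cell, arm any of its threads. ∎

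**Proof of Theorem 8.** Let $\Psi$ be a CNF formula with variables $1,\dots,r$ and clauses $C_1,\dots,C_h$. The program has counters $\mathit{turn}$ and $\mathit{done}$, initially 0. It also has a variable $z$ in the flat lattice of literals with a least and a greatest element, initially the least. For each literal $l$ of variable $v$, a thread repeats two atomic steps:

1. Wait for $\mathit{turn}=v-1$ and set $\mathit{turn}:=v$.
2. Increment $\mathit{done}$ and, at its choice, either leave $z$ unchanged or set $z:=z\sqcup l$.

A checker thread waits for $\mathit{turn}=r$. It then visits one location labelled $a$ per clause, separated by unlabelled locations, and ends at a location labelled $c$. From the location of $C_j$ it may instead move to a terminal location labelled $b$, provided that $\mathit{done}=r$ and $z\in C_j$. We take $S$ to be the set of reachable states.

Both versions of step 2 preserve labels and never block. They also commute to the left of every action of another thread, since joins and increments commute and no step 2 can follow the move to $b$. So step 2 may form the post-phase of step 1. External states are then determined by $\mathit{turn}$, $z$ and the checker's location, and TR visits polynomially many states.

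Consider the existential formula $\mathsf E[(\neg a\vee\mathsf E[a\,\mathsf U\,b])\ \mathsf U\ c]$. If it holds, the literals whose threads took step 1 form an assignment. These are the only literals that $z$ can equal, so the assignment satisfies every clause.

Conversely, let the threads of a satisfying assignment take step 1 only, and run the checker to $c$. At the location of $C_j$ there is a side path to $b$: one thread joins a literal of $C_j$ to $z$, and the others finish without changing $z$. So the formula holds exactly when $\Psi$ is satisfiable. ∎
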